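# The global minimizer of a shallow ReLU network with weight decay is a thresholded ridgelet transform

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with a shallow ReLU network in which every parameter is trained under weight decay. Sonoda et al. (2018) expressed the global minimizer of a simplified training problem as a shrunk ridgelet transform. Their result and its successors prescribe the distribution of the hidden parameters and penalize only the output weights. We remove both restrictions and use the ordinary mean squared error. For smooth targets, a class of smooth input laws and a small decay rate $\beta$, the global minimizer is the ridgelet transform thresholded at the level $\beta^{1/(m+4)}$, where $m$ is the dimension of the sphere of hidden parameters. Above this level we give an explicit formula, which has no error term when the reciprocal of the data density is a polynomial. Around a simple zero of the ridgelet spectrum, the minimizer has a gap without neurons and converges, after rescaling, to a profile that depends only on $m$. This gives the sharp rate $\beta^{2/(m+4)}$ in total variation. Global minimizers with finite width and finite samples converge to the same measure.

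## 1 INTRODUCTION

Backpropagation (BP) minimizes a non-convex function of all the weights of a network, and its global minimizers can rarely be written down. Sonoda et al. (2018) observed that trained hidden parameters accumulate where the ridgelet spectrum of the target $f$ is large. To explain this, they fixed a measure $\lambda$ on the hidden parameters and minimized

$$\|S[\gamma]-f\|_{\mathcal F}^2+\beta\|\gamma\|_{L^2(\lambda)}^2$$

over the output weights $\gamma$. Here $\mathcal F$ is a reproducing kernel Hilbert space built from $\lambda$. Their main theorem gives the minimizer as $(\beta+1)^{-1}$ times a modified ridgelet transform of $f$.

That problem is linear, because the hidden layer does not move. In this paper we determine the minimizer when the hidden layer is trained too, weight decay acts on all parameters, and the error is measured under the data distribution. For ReLU, this is the $L^1$ regularization that Sonoda et al. left open.

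### 1.1 Integral Representation

Let $\sigma(\tau)=\max(\tau,0)$, and let $\mathbb S\subset\mathbb R^{m+1}$, $m\ge1$, be the unit sphere with surface measure $d\theta$. A network of width $p$ is

$$g(z)=\sum_{j=1}^p c_j\sigma(w_j\cdot z).\tag{1}$$

The choice $z=(x,-1)$, $w=(a,b)$ gives the usual neuron $\sigma(a\cdot x-b)$. For a finite signed measure $\mu$ on $\mathbb S$, put

$$S[\mu](z)=\int_{\mathbb S}\sigma(\theta\cdot z)\,d\mu(\theta).\tag{2}$$

Then (1) is $S[\sum_jc_j|w_j|\delta_{w_j/|w_j|}]$.

Let $\mu^e$ denote the even part of $\mu$ under $\theta\mapsto-\theta$. Since $\sigma(\tau)=(|\tau|+\tau)/2$,

$$S[\mu](z)=S[\mu^e](z)+v\cdot z,\qquad v=\tfrac12\int\theta\,d\mu.\tag{3}$$

Thus $\mu^e$ records the weight placed on each hyperplane, and the odd part contributes only a linear function. We identify functions on $\mathbb S$ with the measures having them as densities.

### 1.2 Ridgelet Transform

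The operator $S$ is invertible on even distributions on $\mathbb S$. We call its inverse $R$ the ridgelet transform. If $f$ is a Schwartz function on $\mathbb R^m$, extended by $f(\tau(x,-1))=|\tau|f(x)$, then $R$ has the classical form

$$R[f](a,b)=\int_{\mathbb R^m}f(x)\rho(a\cdot x-b)\,dx,\qquad \widehat\rho(\zeta)=-\tfrac12(2\pi)^{1-m}|\zeta|^{m+1}.\tag{4}$$

These known facts are recalled in Appendix A.

### 1.3 BP in the Integral Representation

Training with weight decay on $n$ samples minimizes

$$\frac1{2n}\sum_{i=1}^n(g(z_i)-y_i)^2+\frac\beta2\sum_{j=1}^p(c_j^2+|w_j|^2).\tag{5}$$

Optimal rescaling of each neuron turns the penalty into $\beta\sum_j|c_j||w_j|$ (Neyshabur et al., 2015). With $f(z)=\mathbb E[y\mid z]$, the problem for $p,n\to\infty$ is therefore, up to a constant, to minimize

$$L_\beta[\mu]=\tfrac12\mathbb E\big(S[\mu](z)-f(z)\big)^2+\beta\|\mu\|,\tag{6}$$

where $\|\cdot\|$ is the total variation norm (Bach, 2017). Its minimizer depends nonlinearly on $f$, so Tikhonov's formula is not available.

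### 1.4 Main Result

The result is simplest for centered Gaussian inputs in an even dimension $m+1$, when $R[f]$ has only simple zeros. Let $q$ be the angular density of the data, defined in §3.1. For all small $\beta$, the even part $\gamma_\beta$ of every global minimizer satisfies

$$
\gamma_\beta=
\begin{cases}
R[f]-\dfrac{\beta}{\omega_m}\,R[1/q]\,\operatorname{sgn}R[f] & \text{where } |R[f]|>\Lambda\beta^{1/(m+4)},\\[2mm]
0& \text{where } |R[f]|\le c\,\beta^{1/(m+4)}.
\end{cases}\tag{7}
$$

Here $c,\Lambda>0$ do not depend on $\beta$, and $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. Both lines are exact identities.

Theorem 3.7 covers all dimensions, non-Gaussian data and networks with biases. Theorem 4.1 describes the region between the two levels, and Theorem 3.8 passes to finite networks.

### 1.5 Related Works

Ridgelet analysis goes back to Murata (1996) and Candès (1998), and was extended to ReLU by Sonoda and Murata (2017). The closest result to ours is that of Sonoda, Ishikawa and Ikeda (2021). For periodic activations and a data density $P$, they show that ridge regression converges to a ridgelet transform of $Pf/(\beta+P)$. They assume that the hidden parameters become uniformly distributed. Benko et al. (2026) also obtain a linear problem, by using a Sobolev penalty. In the present paper, the distribution of the hidden parameters is part of the conclusion.

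Under weight decay, Savarese et al. (2019), Ongie et al. (2020) and Parhi and Nowak (2021) identified the cost of representing a given function. This does not determine which function minimizes (6). Finitely supported minimizers have been analyzed through dual certificates (Duval and Peyré, 2015; Akiyama and Suzuki, 2021; Del Grande et al., 2026). If $R[f]$ has a simple zero, it has no such certificate, because its sign has no continuous extension. For uniform data, Chizat et al. (2026) use the equivalence of the risk with a squared $H^{-(m+3)/2}$ norm to prove local convergence of unregularized training to positive spectra.

Two ideas in our proof come from elsewhere. The first is that a total variation penalty is dual to an obstacle problem, as in Clason and Kunisch (2011). The second is that energy estimates can force a solution to vanish on an open set without a maximum principle, as in Bernis (1984). Our obstacle problem is two-sided, has order $m+3$, and is in general nonlocal. The main step is to locate its contact set at the optimal scale.

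## 2 MOTIVATING EXAMPLE

Let $z=|z|(\cos\vartheta,\sin\vartheta)$ be standard Gaussian in $\mathbb R^2$, and let $f(z)=|z|\cos2\vartheta$. Then $m=1$, $q=1/\pi$ and $R[f]=\frac32\cos2\vartheta$.

A shrinkage factor $(\beta+1)^{-1}$ would keep the whole spectrum and give an excess risk of order $\beta^2$. Under weight decay, (7) instead gives

$$\gamma_\beta=\tfrac32\cos2\vartheta-\tfrac\pi4\beta\operatorname{sgn}(\cos2\vartheta)$$

outside four arcs of length $O(\beta^{1/5})$.

Put $l=(15\pi\beta/4)^{1/5}$. To leading order, in the sense of Theorem 4.1, the neurons within distance $l$ of each zero disappear, and masses $\pm l^2$ collect at the two ends of the gap. By Theorem 4.3, the excess risk is asymptotic to $\frac{16}7\beta l^2$, which has order $\beta^{7/5}$.

## 3 THEORY

We write

$$s=\frac{m+3}2,\qquad \varepsilon=\beta^{1/(2s+1)}=\beta^{1/(m+4)},\qquad \gamma=R[f].$$

Constants may depend on $m$, the input law and $f$, but not on $\beta$ or on the point of $\mathbb S$ under consideration.

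### 3.1 Data and Target

The pair $(z,y)$ has finite second moments, and $z\ne0$. We treat two models.

- **(A) With biases.** Here $z=(x,-1)$, and $x$ has a density $P$. The *poles* are the points $\pm e$, where $e=(0,\dots,0,-1)$. They are the neurons with $a=0$.
- **(B) Without biases.** Here $z$ and $-z$ have the same law. There are no poles.

**Assumption 1.** There is a smooth, positive, even function $q$ on $\mathbb S$ such that $\mathbb E[|z|^2u(z/|z|)]=\int uq\,d\theta$ for all bounded even Borel functions $u$.

**Assumption 2.** The regression function satisfies $f(\tau z)=|\tau|f(z)$ for real $\tau$, and $\gamma=R[f]$ is a nonzero $C^1$ function.

Put $Q(z)=|z|^{m+3}/q(z/|z|)$.

In model (A), a change of variables gives $Q(x,-1)=2/P(x)$. Assumption 1 holds for the Student density $P\propto(1+|x|^2)^{-s}$. It also holds for any Schwartz density mixed with an arbitrarily small positive amount of this one. Assumption 2 holds for every nonzero Schwartz target.

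In model (B), Assumption 1 holds for every nondegenerate $N(0,\Sigma)$, with $Q(z)\propto(z^\top\Sigma^{-1}z)^s$. Assumption 2 holds for the homogeneous extension of any nonzero smooth even function on $\mathbb S$.

Define the *intensity*

$$I(\theta)=\min\{|\gamma(\theta)|,\operatorname{dist}(\theta,\{\pm e\})\}\ \text{ in (A)},\qquad I(\theta)=|\gamma(\theta)|\ \text{ in (B)}.$$

It is bounded and Lipschitz.

### 3.2 Inverse of the Gram Operator

Let $K_m=\frac14(2\pi)^{1-m}$.

**Theorem 3.1.** *There is a real pseudodifferential operator $A$ of order $2s$ on $\mathbb S$ that equals $Rq^{-1}R$ on even distributions. Its principal symbol at $\theta$ is $K_mQ(\xi)$, $\xi\in\theta^\perp$. Off the diagonal, its kernel is smooth and satisfies*

$$|A(\theta,\theta')|\le C\operatorname{dist}(\theta,\theta')^{-m-2s}.\tag{8}$$

*If $m=1$ or $Q$ is a polynomial, then $A$ acts on even distributions as a differential operator.*

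The proof is in Appendix B.1.

### 3.3 Obstacle Problem

For a minimizer $\mu$ of (6), define

$$\eta(\theta)=\mathbb E\big[(f(z)-S[\mu](z))\,\sigma(\theta\cdot z)\big].$$

**Theorem 3.2.** *Minimizers exist. For all small $\beta$, they share the same $\eta$ and the same even part $\gamma_\beta$. Moreover, $\eta$ is even, $|\mu|^e=|\gamma_\beta|$, $\|\eta\|_{H^s}^2\le C\beta$, and*

$$|\eta|\le\beta,\qquad \eta\gamma_\beta=\beta|\gamma_\beta|,\qquad A\eta=\gamma-\gamma_\beta-\Pi.\tag{9}$$

*In model (B), $\Pi=0$. In model (A), $\Pi$ is a distribution of order at most one supported at the poles, and $\eta$ and $\nabla\eta$ vanish there.*

See Appendix B.2. Note that $H^s\subset C^1$, because $s>m/2+1$.

### 3.4 Local Energy

Around each $\theta\in\mathbb S$, take a volume-preserving chart $\chi$ with $\chi(0)=\theta$ and isometric differential at $0$. We use rotations of one azimuthal equal-area chart. We identify the ball $B_r\subset\mathbb R^m$ with its image, and write

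$$u_r(t)=u(\chi(rt)),\qquad U^r=U(\chi^{-1}(\cdot)/r)$$

for $u$ on $\mathbb S$ and compactly supported $U$ on $\mathbb R^m$.

Let $A_\theta$ be the Fourier multiplier on $\mathbb R^m$ with symbol $K_mQ(d\chi(0)\xi)$. Let $\|\cdot\|_\tau$ be the norm of $H^\tau(\mathbb R^m)$. Fix $\psi\in C_c^\infty(B_1)$ with $0\le\psi\le1$ and $\psi=1$ on $B_{3/4}$, and put $\varphi=\psi(2\,\cdot)$.

**Lemma 3.3.** *For small $r$ and $U,V\in H^s$ supported in $B_1$,*

$$\big|r^{2s-m}\langle AU^r,V^r\rangle-\langle A_\theta U,V\rangle\big|\le Cr\|U\|_s\|V\|_s.\tag{10}$$

*For all $U,V\in H^s$ and $L\ge1$,*

$$\big|\langle[A_\theta,\varphi(\cdot/L)]U,V\rangle\big|\le CL^{-1}\|U\|_s\|V\|_{s-1}.\tag{11}$$

*If $U\in H^s$ is supported in a slab $\{|t_1|\le l\}$, then*

$$\|U\|_s^2\le C_l\langle A_\theta U,U\rangle.\tag{12}$$

We measure $u$ near $\theta$ by

$$E_u(r)=\|\psi u_r\|_s,\qquad T_u(r)=\sup_{B_{r/2}}|u|+r^{2s}\int_{\mathbb S\setminus B_{3r/4}}\frac{|u(\theta')|\,d\theta'}{\operatorname{dist}(\theta,\theta')^{m+2s}}.$$

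**Lemma 3.4.** *There are $r_0,C_0,C_1>0$ such that, for real $u\in H^s(\mathbb S)$ and $r\le r_0$,*

$$E_u(r/2)^2\le2^{-4s-2}E_u(r)^2+C_0r^{2s-m}\langle Au,(\varphi^r)^2u\rangle+C_1T_u(r)\int\varphi^2|u_r|\,dt.\tag{13}$$

Both lemmas are proved in Appendix B.3. We first apply (13) to $\eta$.

**Lemma 3.5.** *For small $\beta$ and every center $\theta$,*

$$E_\eta(\varepsilon)^2\le C\beta^2\big(1+|\gamma(\theta)|/\varepsilon\big),\qquad |\gamma_\beta|(B_{\varepsilon/4})\le C\varepsilon^m\big(\varepsilon+|\gamma(\theta)|\big).\tag{14}$$

*Proof.* The distribution $\Pi$ annihilates $(\varphi^r)^2\eta$, so (9) gives

$$\langle A\eta,(\varphi^r)^2\eta\rangle=\int(\varphi^r)^2\eta\gamma\,d\theta-\beta\int(\varphi^r)^2\,d|\gamma_\beta|.$$

Also $T_\eta(r)\le C\beta$. With $H(r)=\beta^2+\beta r^{2s}(|\gamma(\theta)|+r)$, inequality (13) yields

$$E_\eta(r/2)^2+C_0\beta r^{2s-m}|\gamma_\beta|(B_{r/4})\le2^{-4s-2}E_\eta(r)^2+CH(r).\tag{15}$$

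For $r\in[r_0/2,r_0]$, Theorem 3.2 gives $E_\eta(r)^2\le C'H(r)$. We have $H(r)\le2^{2s+1}H(r/2)$. Hence, if $C'$ is large, (15) carries this bound from $r$ to $r/2$, and the bound holds for all $r\le r_0$.

Now take $r=\varepsilon$ in this bound and in (15), and use $H(\varepsilon)=\beta^2(2+|\gamma(\theta)|/\varepsilon)$. ∎

### 3.5 Contact Set

**Theorem 3.6.** *There is $\Lambda_0$ such that, for small $\beta$,*

$$I(\theta)\ge\Lambda_0\varepsilon\quad\Longrightarrow\quad\eta(\theta)=\beta\operatorname{sgn}\gamma(\theta).$$

*Proof.* By symmetry, assume $\kappa=\gamma(\theta)>0$. If $\Lambda_0$ is large, then $B_\varepsilon$ contains no pole, and $\gamma-\beta A1\ge\kappa/2$ on $B_\varepsilon$.

Put $u=\beta-\eta$. Then $0\le u\le2\beta$ and $u\gamma_\beta=\beta(\gamma_\beta-|\gamma_\beta|)\le0$. On $B_\varepsilon$ we have $Au=\beta A1-\gamma+\gamma_\beta$. Therefore, for $r\le\varepsilon$,

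$$r^{2s-m}\langle Au,(\varphi^r)^2u\rangle\le-\tfrac12\kappa r^{2s}\int\varphi^2u_r\,dt.$$

This term can absorb the last term of (13). With $c_1=C_0/(2C_1)$, we obtain

$$r^{-2s}T_u(r)\le c_1\kappa\quad\Longrightarrow\quad E_u(r/2)\le2^{-2s-1}E_u(r).\tag{16}$$

Let $r_j=2^{-j}\varepsilon$ and $E_j=r_j^{-2s}E_u(r_j)$. By (14),

$$E_0\le C\sqrt{\varepsilon\kappa}\le C\Lambda_0^{-1/2}\kappa.$$

The Sobolev embedding gives $u\le CE_ir_i^{2s}$ on $B_{3r_i/4}$. Split the integral in $T_u(r_j)$ into the annuli $B_{3r_i/4}\setminus B_{3r_{i+1}/4}$, $i<j$, and the complement of $B_{3\varepsilon/4}$. The annuli contribute at most $CE_i$ each, and the complement contributes at most $C\beta\varepsilon^{-2s}=C\varepsilon$. Thus

$$r_j^{-2s}T_u(r_j)\le C(\varepsilon+E_0+\dots+E_j).\tag{17}$$

Suppose that $E_i\le2^{-i}E_0$ for $i\le j$. Then the right side of (17) is at most $C\Lambda_0^{-1/2}\kappa$, with $C$ independent of $j$ and $\Lambda_0$. Choose $\Lambda_0$ so that this is at most $c_1\kappa$. Then (16) gives $E_{j+1}\le E_j/2$.

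By induction, $u(\theta)\le C2^{-j}E_0r_j^{2s}$ for all $j$. Hence $u(\theta)=0$. ∎

### 3.6 Explicit Form of Global Minimizer

**Theorem 3.7** (Main Result). *In model (A) or (B), under Assumptions 1 and 2, there are $\beta_0,\Lambda,C>0$ with the following property. For $0<\beta<\beta_0$, all global minimizers of (6) have the same even part $\gamma_\beta$. Put $Z_\beta=\{I\le\Lambda\beta^{1/(m+4)}\}$.*

*(a) On $\mathbb S\setminus Z_\beta$, the measure $\gamma_\beta$ has the continuous density*

$$\gamma_\beta=R\Big[f-\frac\beta q\,R\big[\operatorname{sgn}R[f]\big]\Big]+\mathcal E_\beta,\qquad |\mathcal E_\beta|\le C\beta\min\big\{I^{-m-3},\,|Z_\beta|\,I^{-2m-3}\big\}.\tag{18}$$

*(b) If $m=1$ or $Q$ is a polynomial, then $\mathcal E_\beta=0$ and*

$$\gamma_\beta=R[f]-\frac\beta{\omega_m}R[1/q]\operatorname{sgn}R[f]\qquad\text{on }\mathbb S\setminus Z_\beta.\tag{19}$$

*(c) On the whole sphere, $\|\gamma_\beta-R[f]\|\le C\beta^{1/(m+4)}$.*

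Here $|Z_\beta|$ is the surface measure of $Z_\beta$. If the zero set of $R[f]$ is null, then $|Z_\beta|\to0$, so $\mathcal E_\beta=o(\beta)$ locally uniformly on $\{I>0\}$. Part (b) includes the Gaussian and Student laws of §3.1 for every odd $m$.

The same measure describes the scatter plot of a trained finite network.

**Theorem 3.8.** *Fix $0<\beta<\beta_0$, and let the samples be i.i.d. The following holds almost surely. For all widths $p_n\to\infty$, all global minimizers of (5), and every even continuous $u$ on $\mathbb S$,*

$$\sum_{w_j\ne0}c_j|w_j|\,u\Big(\frac{w_j}{|w_j|}\Big)\to\int u\,d\gamma_\beta,\qquad \sum_{w_j\ne0}|w_j|^2\,u\Big(\frac{w_j}{|w_j|}\Big)\to\int u\,d|\gamma_\beta|.$$

The proof is a standard compactness argument, given in Appendix B.4.

### 3.7 Proof of Main Result

Uniqueness of $\gamma_\beta$ is part of Theorem 3.2. Take $\Lambda=2\Lambda_0$ and $u=\eta-\beta\operatorname{sgn}\gamma$. The function $u$ is even and bounded by $2\beta$. By Theorem 3.6, it vanishes on $\{I\ge\Lambda_0\varepsilon\}$.

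Let $\theta\notin Z_\beta$. Since $I$ is Lipschitz, $u$ vanishes and $\operatorname{sgn}\gamma$ is constant on a ball of radius $cI(\theta)$ around $\theta$. By (9),

$$\gamma_\beta=\gamma-\beta A[\operatorname{sgn}\gamma]-Au$$

near $\theta$, and the last two terms are smooth there. By (8),

$$|Au(\theta)|\le C\beta\int_{Z_\beta\cap\{\operatorname{dist}(\theta,\cdot)\ge cI(\theta)\}}\operatorname{dist}(\theta,\theta')^{-m-2s}\,d\theta'.$$

This proves (a), with $\mathcal E_\beta=-Au$.

In case (b), $A$ is local on even distributions. Hence $Au=0$ and $A[\operatorname{sgn}\gamma]=\operatorname{sgn}\gamma\cdot A1$ near $\theta$. Since $S[1]=\omega_m$, we have $A1=R[1/q]/\omega_m$, and (19) follows.

For (c), apply (8) also to $\operatorname{sgn}\gamma-\operatorname{sgn}\gamma(\theta)$. This gives $|A[\operatorname{sgn}\gamma]|\le CI^{-2s}$, and so

$$|\gamma_\beta-\gamma|\le C\beta I^{-2s}\le C\varepsilon\qquad\text{on }\mathbb S\setminus Z_\beta.\tag{20}$$

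Cover $\{|\gamma|\le\Lambda\varepsilon\}$ by $O(\varepsilon^{-m})$ balls $B_{\varepsilon/4}$ centered in this set. By (14), each has mass $O(\varepsilon^{m+1})$ under $|\gamma_\beta|+|\gamma|$. The rest of $Z_\beta$ lies near the poles and is covered by $O(1)$ such balls, each of mass $O(\varepsilon^m)$. Summing proves (c). ∎

## 4 FURTHER INVESTIGATIONS ON THE THRESHOLD LAYER

We now look inside $Z_\beta$. A zero $\theta$ of $\gamma$ is *simple* if $\nabla\gamma(\theta)\ne0$. At such a point, put

$$\kappa=|\nabla\gamma(\theta)|,\qquad h=\left(\frac{K_m\,\beta}{\kappa\,q(\nabla\gamma(\theta)/\kappa)}\right)^{1/(m+4)},$$

and direct the first axis of the chart along $\nabla\gamma(\theta)$.

### 4.1 Universal Profile

Let $|D|^{m+3}$ be the Fourier multiplier $|\zeta|^{m+3}$ on $\mathbb R$.

**Theorem 4.1.** *There is exactly one pair of a function $\Phi_m\in H^s_{\rm loc}(\mathbb R)$ and a signed Radon measure $\nu_m$ such that*

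$$|\Phi_m|\le1,\quad \Phi_m\nu_m=|\nu_m|,\quad |D|^{m+3}\Phi_m=\tau-\nu_m,\quad \Phi_m(\tau)=\operatorname{sgn}\tau\ \text{ for large }|\tau|.$$

*Both are odd. At every simple zero that is not a pole, as $\beta\to0$, we have $\eta(\chi(ht))/\beta\to\Phi_m(t_1)$ locally uniformly, and*

$$\frac1{\kappa h^{m+1}}\int V^h\,d\gamma_\beta\to\int V(t)\,d\nu_m(t_1)\,dt_2\cdots dt_m\qquad\text{for all }V\in C_c(\mathbb R^m).$$

The proof is in Appendix B.5. The data and the target enter the limit only through $\kappa$ and $h$.

For $m=1$, put $\tau_0=45^{1/5}$. Direct differentiation verifies the solution

$$\Phi_1'(\tau)=\tfrac1{24}(\tau_0^2-\tau^2)_+^2,\qquad \nu_1=\tau\mathbf 1_{|\tau|>\tau_0}\,d\tau+\tfrac13\tau_0^2(\delta_{\tau_0}-\delta_{-\tau_0}).$$

### 4.2 Sharpness of the Threshold

**Theorem 4.2.** *Let $\Omega\subset\mathbb S$ be open. Suppose that $\overline\Omega$ contains no pole and that all zeros of $\gamma$ in $\overline\Omega$ are simple. Then there is $c>0$ such that, for small $\beta$, every global minimizer vanishes on $\Omega\cap\{|R[f]|\le c\beta^{1/(m+4)}\}$. If $\Omega$ contains a zero, then*

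$$\big|\gamma_\beta-R[f]\big|(\Omega)\asymp\beta^{2/(m+4)}.$$

See Appendix B.6. In particular, the exponent in the definition of $Z_\beta$ cannot be improved. Taking $\Omega=\mathbb S$ in model (B) completes (7).

### 4.3 Value of the Global Minimum

**Theorem 4.3.** *In model (B), suppose that $\Gamma=\{\gamma=0\}$ is nonempty and consists of simple zeros. Put*

$$Y(\beta)=\beta\int_{\mathbb R}\big(|\tau|-\tau\Phi_m(\tau)\big)\,d\tau\int_\Gamma\kappa h^2\,d\mathcal H^{m-1},$$

*which is a positive constant times $\beta^{(m+6)/(m+4)}$. Then, as $\beta\to0$,*

$$\min L_\beta=\beta\|R[f]\|-\Big(\frac{m+4}{m+2}+o(1)\Big)Y(\beta),\qquad \mathbb E(S[\gamma_\beta]-f)^2\sim\frac4{m+2}Y(\beta).$$

See Appendix B.7.

## 5 CONCLUSION

When both layers are trained under weight decay, the global minimizer is obtained from the ridgelet spectrum by thresholding. The threshold has order $\beta^{1/(m+4)}$, which is much larger than the correction of order $\beta$ applied where the spectrum is strong.

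### 5.1 Contributions

(a) Theorem 3.7 gives the minimizer explicitly outside the set $Z_\beta$, with no assumption on the distribution of the hidden parameters.

(b) Theorems 4.1–4.3 give its limiting shape near simple zeros, the sharp rate in total variation, and two terms of the minimum value.

(c) Theorem 3.8 connects these results to the non-convex objective (5).

### 5.2 Discussions

The linear theory of Sonoda et al. (2018) allows general activations and all $\beta>0$. Our results need ReLU and small $\beta$. With biases, Assumption 1 also requires polynomial tails, so it excludes the compactly supported data of their experiments. Some condition on the support is unavoidable, because $R[f]$ depends on all values of $f$, while (6) sees only those on the support. Finally, we describe global minimizers and do not show that gradient descent reaches them.

## A Known Facts on Operators

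**Proposition A.1** (cosine transform; see Rubin, 2015, and Koldobsky, 2005). *On spherical harmonics of even degree $k$, the operator $S$ is multiplication by $(-1)^{k/2}/b(k)$, where*

$$b(k)=-2\pi^{(1-m)/2}\,\frac{\Gamma((k+m+2)/2)}{\Gamma((k-1)/2)}.$$

*In particular, $S[1]=\omega_m$, and $S:H^\tau_{\rm even}\to H^{\tau+s}_{\rm even}$ is an isomorphism for every $\tau$. If $u$ is smooth and even, the Fourier transform of its 1-homogeneous extension is*

$$\widehat u(\xi)=-2(2\pi)^m|\xi|^{-m-2}R[u](\xi/|\xi|),\qquad\xi\ne0.\tag{21}$$

Substituting $z=\tau(x,-1)$ in the Fourier integral turns (21) into (4).

**Proposition A.2** (Stein, 1993, Ch. VI; Taylor, 1981, Chs. VIII and XII). *Principal symbols are understood modulo symbols of one order lower.*

*(i) In dimension $m$, an operator with symbol in $S^{2s}_{1,0}$ maps $H^s$ to $H^{-s}$. Its kernel is smooth off the diagonal and satisfies (8).*

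*(ii) Let $N$ multiply the harmonics of degree $k$ by $k$. It is a pseudodifferential operator with principal symbol $|\xi|$. If $b$ is a symbol of order $s$, then $b(N)$ is a pseudodifferential operator with principal symbol $b(|\xi|)$.*

*(iii) (Egorov.) For smooth $u$, the operator $e^{i\tau N}ue^{-i\tau N}$ is pseudodifferential of order zero. Its principal symbol is $u$ composed with the unit-speed geodesic flow at time $\tau$.*

## B PROOFS

### B.1 Theorem 3.1

Define

$$A=b(N)\,e^{i\pi N/2}\,q^{-1}\,e^{-i\pi N/2}\,b(N).$$

By Proposition A.1, this is $Rq^{-1}R$ on even distributions. The exponentials are real on even functions and imaginary on odd ones. Since $q$ is even, $A$ is real.

By Stirling's expansion, $b$ is a classical symbol of order $s$, with $b(k)^2\sim K_mk^{2s}$. The geodesic from $\theta$ in the direction $\xi$ reaches $\xi/|\xi|$ at time $\pi/2$. Proposition A.2 now gives the principal symbol $K_m|\xi|^{2s}/q(\xi/|\xi|)$ and the bound (8).

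If $m=1$, then $b(N)=\frac12(1+\partial_\vartheta^2)$, and the exponentials act on even functions as a quarter turn. So $A$ is differential on even distributions.

Suppose that $Q$ is a polynomial, and let $u$ be as in (21). The distribution $Q\widehat u$ is homogeneous of degree one. Off the origin it equals $-2(2\pi)^m$ times the 1-homogeneous extension of $R[u]/q$. The equality holds everywhere, because no nonzero distribution supported at the origin has degree one. Applying (21) again gives $Au=K_mQ(-i\nabla)u|_{\mathbb S}$. This extends to even distributions by density. ∎

### B.2 Theorem 3.2

**Optimality.** Minimizers exist by weak compactness. By strict convexity, $g=S[\mu]$ is almost surely the same for all of them, and hence so is $\eta$.

Adding a small atom to $\mu$ shows that $|\eta|\le\beta$. Rescaling $\mu$ shows that $\int\eta\,d\mu=\beta\|\mu\|$. Hence $\eta\mu=\beta|\mu|$. Comparison with $\gamma$ gives

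$$\|\mu\|\le\|\gamma\|,\qquad\mathbb E(f-g)^2\le2\beta\|\gamma\|.\tag{22}$$

Write $\eta=\eta^e+\ell\cdot\theta$, where $\ell=\frac12\mathbb E[(f-g)z]$, and let $v$ be as in (3).

**The equation.** In model (B), replacing $\mu$ by $\mu^e$ lowers $L_\beta$ by at least $\frac12\mathbb E(v\cdot z)^2$. So $v=0$, and then $\ell=0$ by symmetry. Put $\Pi=0$.

In model (A), put

$$\Pi=\frac d{d\tau}\Big|_{\tau=0}|w|\big(\delta_{w/|w|}+\delta_{-w/|w|}\big),\qquad w=e+\tau v.$$

Then $S[\Pi](z)=\operatorname{sgn}(e\cdot z)\,v\cdot z$. This equals $v\cdot z$ on the data, where $e\cdot z=1$.

In both models, let $u=f-S[\mu^e+\Pi]$, which is bounded and even on $\mathbb S$. Assumption 1 gives

$$\mathbb E(f-g)^2=\int qu^2\,d\theta,\qquad\eta^e=S[qu].\tag{23}$$

Thus $A\eta^e=\gamma-\mu^e-\Pi$. By Proposition A.1 and (22), $\|\eta^e\|_{H^s}^2\le C\beta$.

**Evenness in model (A).** Suppose that $\ell_n\ne0$ along some $\beta_n\to0$. Pass to a subsequence with $\mu_n\to\mu$ weakly and $\ell_n/|\ell_n|\to\ell_*$.

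By (22), $S[\mu]=f$ almost surely. In model (A), (23) holds for every measure, so $\mu^e+\Pi=\gamma$. In particular $\Pi$ is a measure. This forces $v=\tau e$ and $\Pi=\tau(\delta_e+\delta_{-e})$ for some $\tau$. Then

$$\|\gamma\|+2|\tau|=\|\mu^e\|\le\|\gamma\|,$$

so $v=0$ and $\mu^e=\gamma$.

We have $\eta_n(\theta)-\eta_n(-\theta)=2\ell_n\cdot\theta$. Together with $|\eta_n|\le\beta_n$ and $\eta_n\mu_n=\beta_n|\mu_n|$, this gives

$$\int|\ell_n\cdot\theta|\,d|\mu_n|=\int\ell_n\cdot\theta\,d\mu_n=2\ell_n\cdot v_n.$$

Divide by $|\ell_n|$ and let $n\to\infty$. We get $\int|\ell_*\cdot\theta|\,d|\mu|=0$, so $\mu$ is carried by a great subsphere. This contradicts $\mu^e=\gamma\ne0$. Hence $\ell=0$ for small $\beta$.

**Uniqueness.** In model (A), the homogeneous extension $\eta(w)=\frac12\mathbb E[(f-g)|w\cdot z|]$ has value $\ell\cdot e=0$ and gradient $\ell=0$ at $e$. In particular, $\mu$ has no mass at the poles.

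In both models, therefore, $\mu^e$ is the restriction of $\gamma-A\eta$ to the complement of the poles, and it is unique. Taking even parts in $\eta\mu=\beta|\mu|$ gives

$$\beta|\mu|^e=\eta\gamma_\beta\le\beta|\gamma_\beta|\le\beta|\mu|^e.$$

So equality holds throughout. ∎

### B.3 Lemmas 3.3 and 3.4

Let $\alpha$ be the symbol of $A_\theta$.

**Proof of (10).** After localization to the chart, the full symbol of $A$ is

$$\alpha(\xi)+\alpha_0(\xi)+\sum_{j=1}^mt_j\alpha_j(t,\xi).$$

Here $|\alpha_0|\le C\langle\xi\rangle^{2s-1}$, and the $\alpha_j$ are bounded in $S^{2s}_{1,0}$ uniformly in $\theta$. This is Taylor's formula at $t=0$.

For $\tau\ge0$ and $r\le1$, we have $\|U(\cdot/r)\|_\tau\le r^{m/2-\tau}\|U\|_\tau$. Estimate the term with $\alpha_0$ in $H^s\times H^{s-1}$ and the terms with $\alpha_j$ in $H^s\times H^s$. In the latter, use $t_jV(t/r)=r\,(t_jV)(t/r)$. Each term is at most $Cr^{m-2s+1}\|U\|_s\|V\|_s$. The term with $\alpha$ equals $r^{m-2s}\langle A_\theta U,V\rangle$ by homogeneity.

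**Proof of (11).** With $\zeta=\xi-\xi'$,

$$|\alpha(\xi)-\alpha(\xi')|\le C|\zeta|\langle\zeta\rangle^{2s-1}\langle\xi'\rangle^s\langle\xi\rangle^{s-1}.$$

Write the commutator in Fourier variables and apply Young's inequality. The resulting factor is $\int|\zeta|\langle\zeta\rangle^{2s-1}L^m|\widehat\varphi(L\zeta)|\,d\zeta\le C/L$.

**Proof of (12).** We have $\alpha(\xi)\ge c|\xi|^{2s}$. The Poincaré and Hölder inequalities give

$$\|U\|_0\le C_l\|\nabla U\|_0\le C_l\|U\|_0^{1-1/s}\,\||D|^sU\|_0^{1/s},$$

and (12) follows.

**Proof of (13).** Put $U=\psi u_r$ and $W=\varphi u_r=\varphi U$. Since $\psi u_{r/2}=W(\cdot/2)$, inequality (12) gives $E_u(r/2)^2\le C_0\langle A_\theta W,W\rangle$. By (11) and (10),

$$\langle A_\theta W,W\rangle\le r^{2s-m}\langle A(\psi^ru),(\varphi^r)^2u\rangle+C\|U\|_s\|W\|_{s-1}+Cr\|U\|_s^2.$$

By (8), $|A((1-\psi^r)u)|\le Cr^{-2s}T_u(r)$ on $B_{r/2}$. So replacing $A(\psi^ru)$ by $Au$ costs at most $CT_u(r)\int\varphi^2|u_r|$.

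For any $\delta>0$, interpolation and $\|W\|_s\le C\|U\|_s$ give

$$C\|U\|_s\|W\|_{s-1}\le\delta\|U\|_s^2+C_\delta\|W\|_0^2.$$

Finally, $\|W\|_0^2\le T_u(r)\int\varphi^2|u_r|$. Choosing $\delta$ and $r_0$ small proves (13). ∎

### B.4 Theorem 3.8

At a minimizer of (5), $|c_j|=|w_j|$. Put

$$\mu_n=\sum c_j|w_j|\delta_{w_j/|w_j|},\qquad\bar\mu_n=\sum|w_j|^2\delta_{w_j/|w_j|}.$$

Then $\bar\mu_n\ge|\mu_n|$, and the penalty equals $\beta\|\bar\mu_n\|$. Comparison with the zero network shows that these masses are almost surely bounded.

The empirical means of $y^2$, $y\sigma(\theta\cdot z)$ and $\sigma(\theta\cdot z)\sigma(\theta'\cdot z)$ converge uniformly, by the strong law of large numbers in $C(\mathbb S\times\mathbb S)$. Hence the empirical risk converges uniformly on bounded sets of measures.

A minimizer of (6) is a weak limit of finitely supported measures of no larger norm, and the risk is continuous along such limits. Therefore

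$$\limsup_n\Big(\tfrac12\mathbb E(S[\mu_n]-f)^2+\beta\|\bar\mu_n\|\Big)\le\min L_\beta.$$

Every weak limit point $(\mu,\bar\mu)$ satisfies $\bar\mu\ge|\mu|$. So $\mu$ minimizes (6) and $\bar\mu=|\mu|$. By Theorem 3.2, their even parts are $\gamma_\beta$ and $|\gamma_\beta|$. ∎

### B.5 Theorem 4.1

Let $d\in\{1,m\}$ and $\kappa>0$. Let $\alpha$ be even, homogeneous of degree $2s$, and smooth and positive on $\mathbb R^d\setminus\{0\}$. Call $(U,\nu)$ a *layer* if:

- $\nu$ is a signed Radon measure on $\mathbb R^d$, and $U$ has uniformly bounded $H^s$ norms on unit balls;
- $|U|\le1$, $U\nu=|\nu|$ and $\alpha(D)U=\kappa t_1-\nu$;
- $U=\operatorname{sgn}t_1$ outside some slab $\{|t_1|\le l\}$.

The distribution $\alpha(D)U$ is defined by duality, since the kernel of $\alpha(D)$ is $O(|t|^{-d-2s})$ away from the origin.

**Step 1: there is at most one layer.** Given two layers, put $V=U-U'$. It is bounded and supported in a slab. Moreover $\alpha(D)V=\nu'-\nu$, and

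$$V(\nu'-\nu)=U\nu'+U'\nu-|\nu|-|\nu'|\le0.$$

Take the cutoffs of §3.4 in dimension $d$, and put $\psi_L=\psi(\cdot/L)$ and $\varphi_L=\psi_{L/2}$. The kernel bound gives $|\alpha(D)((1-\psi_L)V)|\le CL^{-2s}$ on $B_{L/2}$. Testing the equation with $\varphi_L^2V$, which is justified by mollification, gives

$$\langle\alpha(D)(\psi_LV),\varphi_L^2V\rangle\le CL^{d-2s}\le CL^{-3}.$$

The proofs of (11) and (12) apply to $\alpha(D)$. Hence $F(L)=\|\psi_LV\|_s^2$ satisfies

$$F(L/2)\le CL^{-1}F(L)+CL^{-3}.$$

The local $H^s$ bounds give $F(L)\le CL^{2d}$. Each use of the last inequality lowers this exponent by one, until it is negative. So $F(L)\to0$ and $V=0$. The equation then gives $\nu=\nu'$.

**Step 2: every blow-up limit is a layer.** For use in B.6, we allow moving centers. Let $\beta_n\to0$ and $\theta_n\to\theta$, where $\theta$ is a simple zero and not a pole, and suppose that $\gamma(\theta_n)=o(\varepsilon_n)$. Take charts $\chi_n$ at $\theta_n$ with first axis along $\nabla\gamma(\theta_n)$. After passing to a subsequence, they converge. Define

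$$U_n(t)=\eta_n(\chi_n(\varepsilon_nt))/\beta_n,\qquad\int V\,d\nu_n=\varepsilon_n^{-m-1}\int V^{\varepsilon_n}\,d\gamma_{\beta_n}.$$

Since $\gamma$ is $C^1$, we have $\gamma(\chi_n(\varepsilon_nt))/\varepsilon_n\to\kappa t_1$ locally uniformly. By Theorem 3.6, $U_n=\operatorname{sgn}t_1$ eventually on each compact subset of $\{|t_1|>\Lambda_0/\kappa\}$.

Apply (14) at the centers $\chi_n(\varepsilon_nt')$. The rescaled changes of chart are uniformly smooth. It follows that the $\nu_n$ have locally bounded mass. It also follows that the upper limit of the $H^s$ norm of $U_n$ on $B_{1/2}(t')$ is bounded uniformly over $|t'_1|\le\Lambda_0/\kappa+1$.

Along a subsequence, therefore, $U_n\to U$ locally uniformly and weakly in $H^s_{\rm loc}$, and $\nu_n\to\nu$ vaguely. We have $U\nu=\lim|\nu_n|\ge|\nu|$ and $|U|\le1$, so $U\nu=|\nu|$.

It remains to check the equation. Let $V\in C_c^\infty(B_{L/2})$. Apply (10) with $r=L\varepsilon_n$, and bound the remaining part of $\eta_n$ by (8). This gives

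$$\varepsilon_n^{-m-1}\langle A\eta_n,V^{\varepsilon_n}\rangle=\int\psi_LU_n\,A_{\theta_n}V\,dt+O_{L,V}(\varepsilon_n)+O_V(L^{-2s}).$$

By (9), the left side tends to $\int\kappa t_1V\,dt-\int V\,d\nu$. Let $n\to\infty$ and then $L\to\infty$. We obtain $A_\theta U=\kappa t_1-\nu$.

**Step 3: identification.** The class of layers is invariant under translations in $t_2,\dots,t_m$. It is also invariant under $(U,\nu)\mapsto(-U(-\,\cdot),-\nu(-\,\cdot))$. By Step 1, the limit is odd and depends only on $t_1$.

On bounded functions of $t_1$, the operator $A_\theta$ acts as $K_m\,q(\nabla\gamma/\kappa)^{-1}|D_1|^{2s}$. Rescaling $t$ by the constant $h/\varepsilon$ therefore gives the one-dimensional system in the theorem.

Any one target with a simple zero now shows that this system has a solution. Step 1 with $d=1$ shows that the solution is unique. All subsequential limits thus agree, which proves the convergence. ∎

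### B.6 Theorem 4.2

We claim that $|\eta|<\beta$ on $\Omega\cap\{|\gamma|\le c\varepsilon\}$ for some $c>0$ and all small $\beta$. Otherwise there are $\beta_n\to0$ and $\theta_n\in\Omega$ with $\gamma(\theta_n)=o(\varepsilon_n)$ and $|\eta_n(\theta_n)|=\beta_n$. A subsequence converges to a simple zero. Steps 2 and 3 of B.5 then give a continuous odd function $U$ with $|U(0)|=1$, which is impossible.

Since $\eta\mu=\beta|\mu|$, every minimizer vanishes on this set. If $\Omega$ contains a zero, it follows that

$$|\gamma_\beta-\gamma|(\Omega)\ge\int_{\Omega\cap\{|\gamma|\le c\varepsilon\}}|\gamma|\,d\theta\ge c'\varepsilon^2.$$

For the upper bound, note that near $\overline\Omega$ we have $I\asymp|\gamma|$, and $\{|\gamma|\le\tau\}$ has measure $O(\tau)$ there. So $\Omega\cap Z_\beta$ is covered by $O(\varepsilon^{1-m})$ balls $B_{\varepsilon/4}$ centered in it. By (14), they contribute $O(\varepsilon^2)$. By (20), the rest of $\Omega$ contributes $O(\beta\varepsilon^{1-2s})=O(\varepsilon^2)$. ∎

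### B.7 Theorem 4.3

Put

$$X=\int(\beta|\gamma|-\eta\gamma)\,d\theta,\qquad B=\mathbb E(S[\gamma_\beta]-f)^2,\qquad G=\beta\|\gamma\|-\min L_\beta.$$

By Theorem 3.6, the integrand of $X$ is supported in $\{|\gamma|\le\Lambda_0\varepsilon\}$, where it is $O(\beta\varepsilon)$. In tubular coordinates around $\Gamma$, Theorem 4.1 and dominated convergence give $X\sim Y$.

The definition of $\eta$ and (9) give $B=\int\eta\gamma\,d\theta-\beta\|\gamma_\beta\|$. Hence $G=X+B/2$.

The function $\beta\mapsto\min L_\beta$ is concave, with supergradient $\|\gamma_\beta\|$. So $G$ is locally Lipschitz, and almost everywhere

$$\beta G'=\beta\|\gamma\|-\beta\|\gamma_\beta\|=X+B=2G-X.$$

This says that $(G/\beta^2)'=-X/\beta^3$. Integrate from $\beta$ to a fixed small value. The exponent $k=(m+6)/(m+4)$ of $Y$ is less than $2$, so

$$G\sim\frac Y{2-k}=\frac{m+4}{m+2}Y,\qquad B=2(G-X)\sim\frac4{m+2}Y.\qquad∎$$

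## References

Akiyama, S. and Suzuki, T. (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. In *ICML*.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18(19):1–53.

Benko, M., Bousquet, P., Chlebicka, I., and Miasojedow, B. (2026). Born discrete, made smooth: variational formulation of shallow neural networks. arXiv:2607.02003.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations*, 9(3):271–312.

Candès, E. J. (1998). *Ridgelets: Theory and Applications*. PhD thesis, Stanford University.

Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

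Clason, C. and Kunisch, K. (2011). A duality-based approach to elliptic control problems in non-reflexive Banach spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 17(1):243–266.

Del Grande, L., Brune, C., and Carioni, M. (2026). A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15(5):1315–1355.

Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry*. American Mathematical Society.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, 9(6):947–956.

Neyshabur, B., Tomioka, R., and Srebro, N. (2015). In search of the real inductive bias: on the role of implicit regularization in deep learning. In *ICLR Workshop*.

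Ongie, G., Willett, R., Soudry, D., and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *ICLR*.

Parhi, R. and Nowak, R. D. (2021). Banach space representer theorems for neural networks and ridge splines. *Journal of Machine Learning Research*, 22(43):1–40.

Rubin, B. (2015). *Introduction to Radon Transforms*. Cambridge University Press.

Savarese, P., Evron, I., Soudry, D., and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? In *COLT*.

Sonoda, S., Ishikawa, I., and Ikeda, M. (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. In *AISTATS*. arXiv:2007.03441.

Sonoda, S., Ishikawa, I., Ikeda, M., Hagihara, K., Sawano, Y., Matsubara, T., and Murata, N. (2018). Integral representation of shallow neural network that attains the global minimum. arXiv:1805.07517. Revised in 2019 as "The global optimum of shallow neural network is attained by ridgelet transform".

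Sonoda, S. and Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 43(2):233–268.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Taylor, M. E. (1981). *Pseudodifferential Operators*. Princeton University Press.
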